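\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\transp}{\mathsf{T}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs for Nonnegative and Metzler Hessenberg Forms\\ in Low Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Grussler and Rantzer. First, a nonnegative $3\times3$ matrix is similar to a nonnegative Hessenberg matrix exactly when it has no negative eigenvalue of geometric multiplicity two. Second, in dimensions $n\le4$, every Metzler matrix can be brought into Metzler Hessenberg form by a nonnegative similarity transformation. The first proof compares two characteristic polynomials. The second uses one elementary similarity and cuts a planar cone in two. Neither needs Perron--Frobenius theory. We also recover their controller-Hessenberg form for third-order continuous-time positive systems, and we show that the second theorem fails for every $n\ge5$.
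\end{abstract}

\section*{Introduction}
Every real square matrix is similar to an upper Hessenberg matrix, but the usual reductions pay no attention to signs. For nonnegative matrices, and for Metzler matrices, whose off-diagonal entries are nonnegative, this leads to the following question:
\begin{center}
\emph{Can a Hessenberg form be reached without leaving the class?}
\end{center}
The two main results of Grussler and Rantzer \cite[Theorems 1 and 3]{GR} answer it in low dimensions:
\begin{enumerate}[I.]
\item For $A\in\R^{3\times3}_{\ge0}$, a similar nonnegative Hessenberg matrix exists exactly when no negative eigenvalue of $A$ has geometric multiplicity $2$.
\item For Metzler $A\in\R^{n\times n}$ with $n\le4$, some invertible $T\ge0$ makes $T^{-1}AT$ Metzler and Hessenberg.
\end{enumerate}
The purpose of this note is to prove both in a simpler way.

In \cite{GR}, both results are obtained by partitioning
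\begin{equation}\label{eq:block}
A=\begin{pmatrix}a&c\\ b&D\end{pmatrix},\qquad
\begin{pmatrix}1&0\\0&T\end{pmatrix}^{-1}A\begin{pmatrix}1&0\\0&T\end{pmatrix}
=\begin{pmatrix}a&cT\\ T^{-1}b&T^{-1}DT\end{pmatrix},
\end{equation}
and seeking $T\ge0$ with $T^{-1}b=e_1$ and $T^{-1}DT$ Hessenberg of the required sign. In control terms, this is a positive controller-Hessenberg form of $(D,b,c)$. It may fail to exist when $b$ is a Perron vector of $D$. Most of the work in \cite{GR} goes into classifying the pairs $(D,b)$ and then analyzing the matrices for which several partitions fail at once.

We avoid both tasks. For II, one elementary similarity of the \emph{whole} matrix $A$ puts a zero into $b$, and for such $b$ there are no exceptions. A single lemma then gives the columns of $T$. Its reduction to a planar cone is taken from the proof of \cite[Theorem 2]{GR} and is proved again below. By cutting that cone in two, we reach the Hessenberg form without recursion. As a result, Lemmas 1 and 2 of \cite{GR}, its second-order Corollary 1, and the eigenvector analysis in its Theorems 1 and 3 are not needed. For I, we do not use \eqref{eq:block} at all and simply write down the Hessenberg matrix. Two supplements follow: the full third-order controller form \cite[Theorem 2]{GR}, and a negative answer to the question in \cite{GR} of whether II extends to $n\ge5$.

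Related ideas come from the nonnegative inverse eigenvalue problem. Creating zeros by elementary similarities is a standard device; see \cite{Laffey} for sparse realizations. The matrix we use for I is of the kind used by Perfect \cite{Perfect} to prescribe a diagonal, and collecting cycle weights in a Hessenberg matrix is the method of \cite{Torre} and \cite[Section 2]{VG}. Verbeken and Ginis \cite{VG} show that the spectrum of any nonnegative matrix of order four or five has a nonnegative Hessenberg realization. That statement concerns characteristic polynomials, whereas II also preserves the Jordan structure and requires $T\ge0$. For a related third-order form of phase-type generators, see \cite{HZ}.

\section{Preliminaries}
Inequalities between matrices or vectors are entrywise. We write $e_1,\dots,e_n$ for the unit vectors, $\sigma(A)$ for the spectrum, and $\cone(p,q)=\R_{\ge0}\,p+\R_{\ge0}\,q$. A matrix $H$ is \emph{Hessenberg} if $h_{ij}=0$ for $i>j+1$. A matrix is \emph{reducible} if a permutation similarity makes it block triangular with two square diagonal blocks. Note that a permutation similarity can move any off-diagonal entry to position $(n,1)$, and that products of nonnegative transformations are nonnegative.

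A matrix is \emph{nonderogatory} if all its eigenvalues have geometric multiplicity one. It is then similar to the companion matrix of its characteristic polynomial. A Hessenberg matrix $H$ with no zero on its subdiagonal is nonderogatory, because the first $n-1$ columns of $H-\lambda I$ are linearly independent for every $\lambda\in\mathbb{C}$.

The following standard facts \cite{BP} are used only in the two supplements.
\begin{prop}[Perron--Frobenius]\label{prop:PF}
For Metzler $A$, the number $\rho=\max\{\operatorname{Re}\lambda:\lambda\in\sigma(A)\}$ is an eigenvalue, and $(sI-A)^{-1}\ge0$ for $s>\rho$. If $A$ is irreducible, then $\rho$ is algebraically simple and has a positive left eigenvector.
\end{prop}

\section{Hessenberg forms of nonnegative and Metzler matrices}
We start with nonnegative matrices.

\begin{thm}\label{thm:nonneg}
A matrix $A\in\R^{3\times3}_{\ge0}$ is similar to a nonnegative Hessenberg matrix if and only if none of its negative eigenvalues has geometric multiplicity $2$.
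\end{thm}
\begin{proof}
$\Rightarrow$: If $H\ge0$ is Hessenberg and $\lambda<0$, then $H-\lambda I$ has the principal minor $(h_{11}-\lambda)(h_{33}-\lambda)>0$. Its rank is therefore at least $2$.

$\Leftarrow$: Suppose first that $A$ is nonderogatory. Permute so that $a_{11}$ is the largest diagonal entry, and set
\begin{align*}
\beta&=a_{12}a_{21}+a_{13}a_{31}+a_{23}a_{32},\\
\gamma&=a_{12}a_{23}a_{31}+a_{13}a_{32}a_{21}+a_{13}a_{31}(a_{11}-a_{22})+a_{12}a_{21}(a_{11}-a_{33}).
\end{align*}
Expanding determinants shows that $A$ and
\[
H=\begin{pmatrix}a_{11}&0&\gamma\\ 1&a_{22}&\beta\\ 0&1&a_{33}\end{pmatrix}\ge0
\]
both have the characteristic polynomial $\prod_{i}(x-a_{ii})-\beta(x-a_{11})-\gamma$. Both are nonderogatory, so they are similar.

Otherwise, $M=A-\lambda I$ has rank at most one for some $\lambda$, which is real as a multiple root of a real cubic. If $A$ has an off-diagonal zero, a permutation makes it Hessenberg. If not, $M$ has rank one, so $\lambda\ge0$ by assumption, and $m_{ii}=m_{ij}m_{ki}/m_{kj}>0$ for distinct $i,j,k$. A rank-one matrix with nonzero trace is diagonalizable. Hence $A$ is similar to $\diag(\lambda+\tr M,\lambda,\lambda)\ge0$.
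\end{proof}

We turn to Metzler matrices. Since their diagonal is unconstrained, one zero can be created in any dimension $n\ge3$.

\begin{lem}\label{lem:zero}
For Metzler $A\in\R^{n\times n}$ with $n\ge3$, there is an invertible $S\ge0$ such that $S^{-1}AS$ is Metzler and vanishes in position $(n,1)$.
\end{lem}
\begin{proof}
By a permutation, any off-diagonal zero will do, so suppose that $A$ has none. Let $S_t=I+te_ne_2^\transp$, $t\ge0$. The $(n,1)$ entry of $S_t^{-1}AS_t$ is $a_{n1}-ta_{21}$. Thus the smallest off-diagonal entry of $S_t^{-1}AS_t$ is positive for $t=0$ and negative for large $t$. By continuity, it is zero for some $t>0$.
\end{proof}

This settles $n=3$. For $n=4$, it leaves us with a vector $b$ in \eqref{eq:block} that has a zero entry.

\begin{lem}\label{lem:cone}
Let $D\in\R^{3\times3}$ be Metzler and $b\in\R^3_{\ge0}\setminus\{0\}$. If $b$ has a zero entry or $D$ is reducible, then there is an invertible $T\ge0$ with first column $b$ such that $T^{-1}DT$ is Metzler and Hessenberg.
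\end{lem}
\begin{proof}
We first reduce to a singular $D\ge0$. Coordinates may be permuted. We may also replace $D$ by $D-b\alpha^\transp-sI$, with $\alpha\ge0$ and $s\in\R$, if this matrix is Metzler. Indeed, undoing the replacement adds $e_1\alpha^\transp T+sI$ to the transformed matrix, which keeps it Metzler and Hessenberg.

If $b$ has a zero entry, order the coordinates so that $b_3=0$, $b_1>0$ and $b_2d_{13}\le b_1d_{23}$. With $\alpha^\transp=(0,d_{12},d_{13})/b_1$, the matrix $D-b\alpha^\transp$ is Metzler and has first row $(d_{11},0,0)$. So we may assume that $D$ is reducible, with diagonal blocks of orders $1$ and $2$. The characteristic polynomial $(x-d_{ii})(x-d_{jj})-d_{ij}d_{ji}$ of the larger block is nonpositive at $\min\{d_{ii},d_{jj}\}$. Hence $\sigma(D)$ is real, and its least element $s$ exceeds no diagonal entry of $D$. After subtracting $sI$, the matrix $D$ is nonnegative and singular.

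The columns of $D$ now lie in a plane $P$ spanned by nonnegative vectors. Then
\[
C:=P\cap\R^3_{\ge0}=\cone(p,q)
\]
for some linearly independent $p,q\ge0$, and $D$ maps $\R^3_{\ge0}$ into $C$. For nonzero $v\in C$, call those of $\cone(v,p)$ and $\cone(v,q)$ that are two-dimensional the \emph{sectors at $v$}. They are closed and cover $C$. If $\cone(v,p)$ is a sector, then $q$ has a positive coefficient in $v$, and therefore
\begin{equation}\label{eq:sector}
Dp\in C\subset\R_{\ge0}\,v+\R\,p.
\end{equation}

\emph{Case $b\notin P$.} Let $v=Db$, or any nonzero $v\in C$ if $Db=0$. Some sector at $v$, say $\cone(v,p)$, contains $Dv$. Take $T=\begin{pmatrix}b&v&p\end{pmatrix}$.

\emph{Case $b\in P$.} Choose $e_j\notin P$. Some sector at $b$, say $\cone(b,p)$, contains $D(b+\varepsilon e_j)$ for arbitrarily small $\varepsilon>0$, and hence also contains $Db$. For one such $\varepsilon$, take $T=\begin{pmatrix}b&p&b+\varepsilon e_j\end{pmatrix}$.

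In each case, $T\ge0$ consists of a basis of $P$ and a vector outside $P$, so it is invertible. By the choice of the sector and \eqref{eq:sector}, $T^{-1}DT$ has the form
\[
\begin{pmatrix}0&0&0\\ \ge0&\ge0&\ge0\\ 0&\ge0&\ast\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}\ge0&\ge0&\ge0\\ \ge0&\ast&\ge0\\ 0&0&0\end{pmatrix},
\]
respectively.
\end{proof}

The second case cannot be dropped: if $D$ has rank two and $b$ lies in its range, then the choice $\begin{pmatrix}b&p&q\end{pmatrix}$ made in the proof of \cite[Theorem 2]{GR} is singular. The main result now follows at once.

\begin{thm}\label{thm:metzler}
Let $A\in\R^{n\times n}$ be Metzler with $n\le4$. Then $T^{-1}AT$ is Metzler and Hessenberg for some invertible $T\ge0$.
\end{thm}
\begin{proof}
For $n\le2$ take $T=I$, and for $n=3$ use Lemma~\ref{lem:zero}. For $n=4$, Lemma~\ref{lem:zero} lets us assume that $b_3=0$ in \eqref{eq:block}. Apply Lemma~\ref{lem:cone} to $(D,b)$, or to $(D,e_1)$ if $b=0$. The resulting $T$ satisfies $cT\ge0$ and $T^{-1}b\in\{e_1,0\}$, so the transformed matrix in \eqref{eq:block} is Metzler and Hessenberg.
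\end{proof}

This completes the proofs of I and II. Our first supplement is \cite[Theorem 2]{GR}, the controller-Hessenberg form of a third-order continuous-time positive system $(A,b,c)$. The output row $c\ge0$ can be left out, as $cT\ge0$ whenever $T\ge0$.

\begin{cor}\label{cor:controller}
Let $A\in\R^{3\times3}$ be Metzler with rightmost eigenvalue $\rho$, and let $b\in\R^3_{\ge0}\setminus\{0\}$. An invertible $T\ge0$ with $T^{-1}b=e_1$ and $T^{-1}AT$ Metzler and Hessenberg exists if and only if $Ab\ne\rho b$ or $\sigma(A)\subset\R$.
\end{cor}
\begin{proof}
$\Rightarrow$: If $Ab=\rho b$, then $T^{-1}AT$ has first column $\rho e_1$. It is thus reducible, and its spectrum is real as in the proof of Lemma~\ref{lem:cone}.

$\Leftarrow$: By Lemma~\ref{lem:cone}, we may assume that $A$ is irreducible and $b>0$. For $s=\max_i(Ab)_i/b_i$, the vector $b'=(sI-A)b$ is nonnegative and has a zero entry. A positive left eigenvector $w$ for $\rho$ gives $w^\transp b'=(s-\rho)w^\transp b$.

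If $b'\ne0$, then $s>\rho$. Take $T'$ from Lemma~\ref{lem:cone} for $(A,b')$ and set $T=(sI-A)^{-1}T'\ge0$. Then $Te_1=b$ and $T^{-1}AT=(T')^{-1}AT'$.

If $b'=0$, then $Ab=\rho b$, so the other eigenvalues $\lambda_2,\lambda_3$ are real and less than $\rho$. Here we follow \cite[Lemma 2]{GR}. Extend $b$ to a real Jordan basis with $Av_2=\lambda_2v_2$ and $Av_3=\lambda_3v_3+\delta v_2$, $\delta\in\{0,1\}$. For large $\tau$, the matrix $T=\begin{pmatrix}b&v_2+\tau b&v_3+\tau^2b\end{pmatrix}$ is positive and
\[
T^{-1}AT=\begin{pmatrix}\rho&\tau(\rho-\lambda_2)&\tau^2(\rho-\lambda_3)-\delta\tau\\ 0&\lambda_2&\delta\\ 0&0&\lambda_3\end{pmatrix}
\]
is Metzler.
\end{proof}

Our second supplement shows that the bound $n\le4$ in Theorem~\ref{thm:metzler} is sharp, even if $T$ may have negative entries.

\begin{prop}\label{prop:five}
For each $n\ge5$, some positive $A\in\R^{n\times n}$ is not similar to any Metzler Hessenberg matrix.
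\end{prop}
\begin{proof}
Let $Q$ be orthogonal with a positive first column. For large $\tau>0$,
\[
A=Q\blkdiag(\tau,J,J,-I_{n-5})\,Q^\transp>0,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
where the last block is absent if $n=5$. Suppose that $A$ is similar to a Metzler Hessenberg matrix $H$. Splitting $H$ at the zeros of its subdiagonal makes it block triangular with nonderogatory Metzler diagonal blocks. The nullity of a block triangular matrix is at most the sum of the nullities of its diagonal blocks. Since $H-\mathrm{i}I$ has nullity $2$, two of the blocks have the eigenvalue $\mathrm{i}$. By Proposition~\ref{prop:PF}, each of them has a nonnegative real eigenvalue. But $\tau$ is the only such eigenvalue of $A$, and it is simple.
\end{proof}

\section{Concluding remarks}
The exceptional pairs in Corollary~\ref{cor:controller} are a real obstruction when the input vector is prescribed. For the similarity problem they can be avoided, since Lemma~\ref{lem:zero} is free to change that vector. Together, Theorem~\ref{thm:metzler} and Proposition~\ref{prop:five} show that all Metzler matrices of order $n$ have a Metzler Hessenberg form precisely when $n\le4$. The examples for $n\ge5$ rely on a repeated nonreal eigenvalue, so they say nothing about nonderogatory matrices and are consistent with the spectral realizations in \cite{VG}.

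\end{document}
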